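# Optimally steering a diffusion in a bounded shear flow, and the failure of the exact snap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a control problem of Jansons and Metcalfe, in which the cross-stream diffusion of a particle in a shear flow $v(x)$ is switched on or off so that the particle hits the origin before an exponential time. The flow is continuous, antisymmetric and positive for $x>0$; it attains its maximum, first at $x_m$; and it allows the origin to be hit. Jansons and Metcalfe reported that, for some such flows, the probability of success coincides with its leading far-field approximation throughout $x<x_m$, far enough upstream. We prove a lower bound that rules out this 'exact snap' for every such flow.

They also conjectured an integral test for the no-diffusion region to degenerate to a line. We show that the test is necessary but not sufficient. Within $0<x\le x_m$, the region is a line far upstream if and only if $v$ meets its maximum with a corner or cusp. In that case we find the exact exponential order of the error in the far-field approximation. If instead $v$ approaches its maximum like $(x_m-x)^\nu$ with $\nu>1$, then the width of this part of the region, and the relative error at fixed $x<x_m$, are both asymptotic to positive multiples of $|y|^{-1/(\nu-1)}$.

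*Keywords:* stochastic control, optimal coupling, shear flow, free boundary. *MSC:* 60J60, 93E20.

## 1. Introduction

A coupling of two copies of a diffusion is *co-adapted* if the copies are steered using only their joint past. Ben Arous, Cranston and Kendall [3] showed that such a coupling can bring together two copies of the Kolmogorov diffusion, which is Brownian motion with its time integral. Kendall and Price [8] asked how best to do this before an exponential time. Jansons and Metcalfe [7] recast the question as the control of a single particle, which is carried in the $y$ direction with velocity $v(x)$ and whose diffusion in $x$ can be turned off. The objects of interest are the greatest probability $\phi(x,y)$ of hitting the origin in time, and the region in which diffusion should be off.

This paper concerns bounded flows. Choose units in which the exponential time has rate $1$ and the largest velocity is $1$, first attained at $x_m$. Far upstream one expects $\phi(x,y)\approx Ce^{y}\Psi(x)$ for $x\le x_m$, where $\Psi$ solves a linear ordinary differential equation. Two statements about this regime are made in [7, §6.1], on the strength of WKB analysis and computation. The first is a conjecture that the no-diffusion region degenerates to the line $x=x_m$ precisely when

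$$\int_0^{x_m}(1-v(x))^{-1/2}\,dx<\infty. \tag{1}$$

The second is that, for some flows, the approximation then becomes an identity in $x<x_m$ beyond a finite distance upstream. This is the *exact snap*. We show that both statements are false, and find what replaces them.

Later work on co-adapted couplings of this kind has dealt with linear dynamics. Banerjee and Kendall [2] proved that Markovian couplings of the Kolmogorov diffusion are neither maximal nor efficient, and Bou-Rabee, Cox and Schieven [6] obtained related lower bounds for kinetic Langevin diffusions with quadratic potentials. We know of no later treatment of the two statements above. The nearest analogue known to us is the disappearance in finite time of the mushy region in a Stefan problem with heating [5].

We set up the problem in §2. In §3 we use one successful path as a barrier for all other paths, and prove that

$$\phi(x,y)\ \ge\ \phi(x_m,y)\,\Psi(x)+\phi(x_m,y)^{1+\mu}F(x)\qquad(x\le x_m,\ y\le0), \tag{2}$$

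where $\mu>0$ is an eigenvalue and its eigenfunction $F$ is positive for $x<x_m$. This holds for all the flows described in the abstract, and excludes the exact snap. In §4 we show that the far-field approximation is nevertheless asymptotically correct.

In §5 we show that the correct condition for degeneration within $0<x\le x_m$ is

$$\liminf_{x\uparrow x_m}\frac{1-v(x)}{x_m-x}>0, \tag{3}$$

which we call the *corner condition*. Under (3), the last term of (2) is sharp far upstream, up to a constant factor. In §6 we obtain the far-field scaling law when $1-v$ vanishes like a power greater than $1$. Finally, in §7, we compare our results with the computations of [7].

## 2. Formulation

Throughout, $v$ is continuous and antisymmetric, $v(x)>0$ for $x>0$, $\sup v=1$, and $x_m=\min\{x:v(x)=1\}$ exists. The particle $Z=(X,Y)$ obeys

$$dX_t=\sigma_t\,dB_t,\qquad dY_t=v(X_t)\,dt,$$

where $B$ is a standard Brownian motion on some filtered space, and the control $\sigma_t\in[0,\sqrt{2D}]$ is progressively measurable. The particle *waits* when $\sigma=0$ and *diffuses freely* when $\sigma=\sqrt{2D}$. If $H$ is the hitting time of the origin, then

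$$\phi(x,y)=\sup_\sigma\mathbb E^{(x,y)}\big[e^{-H}\big].$$

A general exponential rate $\lambda$ is recovered by replacing $(y,D)$ with $(\lambda y,D/\lambda)$. Since $\phi(-x,-y)=\phi(x,y)$, each result below has a mirror image in $y>0$.

Allowing only the two extreme values of $\sigma$, as in [7], gives the same $\phi$. To see this, take a set $S\ni0$ of levels, accumulating only at $0$, such that $|v|$ varies by a factor of at most $1+\epsilon$ between neighbouring levels. Run each excursion of $X$ from $S$ at full diffusivity, and wait at its end until $Y$ has caught up. The new path visits the same points of $S\times\mathbb R$, and takes at most $1+\epsilon$ times as long.

We assume that the origin can be hit, in the sense that $\phi(x_m,y)>0$ for some $y$. Then $\phi>0$ everywhere, since the particle can diffuse to $-x_m$, wait, and diffuse to a point of the line $x=x_m$ as low as we please.

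This assumption holds whenever $v(x)/x$ lies between positive constants near $0$, by a half-cycle strategy of the kind used in [3]. From $(x_n,0)$, with $0<|x_n|\le2^{-n}$, diffuse freely until $Y$ returns to $0$ or $X=-x_n/2$; in the latter case wait until $Y=0$. This ends at a point $(x_{n+1},0)$ with $|x_{n+1}|\le|x_n|/2$. Except with probability $O(n^{-2})$, the diffusion lasts at most $n^4x_n^2$ and keeps $|X|\le n^2|x_n|$, so that the wait is $O(n^6x_n^2)$. These bounds are summable, and $(2^{-n},0)$ can be reached from $(x_m,-1)$ for any large $n$.

In [7], diffusion is turned off where $\partial^2\phi/\partial x^2<0$. To avoid assuming smoothness, we define the *no-diffusion region* $\mathcal N$ as the set of points with no neighbourhood in which $\phi$ is convex in $x$. We call $z=-y$ the *depth*. The letters $c$ and $K$ denote positive constants, which may change from line to line.

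### 2.1. Dynamic programming

Put

$$\psi=e^{-y}\phi,\qquad A_t=\int_0^t(1-v(X_u))\,du=t-(Y_t-Y_0),$$

and read any integrand evaluated at an infinite time as zero. Then $\psi=\sup_\sigma\mathbb E[e^{-A_H}]$, and

$$0<\psi\le\min(1,e^{-y}).$$

The laws of $X-X_0$ form a weakly compact set, and $H$ is a lower semicontinuous function of the starting point and the path. Hence $\psi$ is upper semicontinuous, which is all the regularity that we need.

We use the dynamic programming principle [9, Theorem 2.3 and §3] in the following form. If $\tau\le H$ is the entrance time of a closed set, possibly capped at a constant, then

$$\psi(x,y)=\sup_\sigma\mathbb E^{(x,y)}\big[e^{-A_\tau}\psi(Z_\tau)\big]. \tag{4}$$

Also, under every control and for each $t$,

$$\mathbb E\big[e^{-A_H}\mid\mathcal F_t\big]\le e^{-A_t}\psi(Z_t)\quad\text{almost surely on }\{t<H\}. \tag{5}$$

Infinite values of $\tau$ are handled by truncation, because $e^{-A_t}\psi(Z_t)\le e^{-y-t}$.

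Call $h\ge0$ a *supersolution* if it is $C^2$ in $x$ and $C^1$ in $y$, and

$$v\,h_y+D\,[h_{xx}]^+\le(1-v)\,h. \tag{6}$$

By Itô's formula, $e^{-A_t}h(Z_t)$ is then a supermartingale under every control. Thus (4) gives a *comparison principle*. If $h$ is a supersolution on an open set that excludes the origin, is continuous up to the boundary, and satisfies $\psi\le h$ wherever the particle can leave the set, then $\psi\le h$ inside. We note that a particle which first reaches a given height from below does so with $X\ge0$.

### 2.2. The far-field modes

For $\theta\ge0$, let $F_\theta$ solve

$$DF_\theta''=\big(1-(1+\theta)v\big)F_\theta,\qquad F_\theta(-\infty)=0,\quad F_\theta(0)=1. \tag{7}$$

Under free diffusion, $e^{-A_t+\theta Y_t}F_\theta(X_t)$ is a local martingale. The Feynman–Kac formula on $x\le0$ shows that $F_\theta$ is positive there and depends continuously on $\theta$.

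The leading mode is $\Psi=F_0/F_0(x_m)$. It is positive, increasing and convex. Moreover $\Psi'/\Psi\ge c$ on $(-\infty,x_m]$, because $D\Psi'^2-\Psi^2$ increases from zero on $x\le0$. The exact snap is the assertion that $\psi$ is a constant multiple of $\Psi$ in $x<x_m$ at all large depths.

For large $\theta$, Sturm comparison gives a zero of $F_\theta$ in $(0,x_m)$. Let $\mu>0$ be the least $\theta$ for which there is a zero in $(0,x_m]$. Zeros are simple, so $F_\mu$ is positive on $(-\infty,x_m)$ and has a simple zero at $x_m$. Since $1-\Psi$ also has a simple zero there, we may define $F$ as the largest multiple of $F_\mu$ such that

$$\Psi+F\le1\quad\text{on }(-\infty,x_m]. \tag{8}$$

### 2.3. Elementary bounds

For $x>0$ put $\omega(x)=1/v(x)-1$. Waiting gives

$$\psi(x,y-\Delta)\ge e^{-\Delta\,\omega(x)}\psi(x,y)\qquad(x>0,\ \Delta\ge0). \tag{9}$$

In particular, $m(z)=\psi(x_m,-z)$ is non-decreasing. We denote its limit as $z\to\infty$ by $C\in(0,1]$.

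A particle started to the right of the line $x=x_m$ rises until it hits that line. So (4) gives $\psi(x,-z)\le m(z)$ for $x\ge x_m$. If we start far down the line and stop at depth $z$, we deduce that

$$\max_{0\le x\le x_m}\psi(x,-z)\ge C\qquad(z\ge0). \tag{10}$$

Now fix $0<x<x_m$, start at $(x_m,y)$, and stop when $X=x$. For each $0<\ell<\psi(x_m,y)$, (4) provides a height $y'\ge y$ with $\psi(x,y')>\ell$. Necessarily $y'<\log(1/\ell)$, so (9) gives $\psi(x,y)\ge\ell(\ell e^y)^{\omega(x)}$. Therefore

$$\phi(x,y)\ge\phi(x_m,y)^{1/v(x)}\qquad(0<x\le x_m). \tag{11}$$

The same argument shows that $U(x)=\sup_y\psi(x,y)$ is at least $C$ on $[0,x_m]$. We have $U(0)=1$ and $U(x_m)=C$. Also $U$ is convex on $[0,x_m]$, as we see by stopping the martingale $X$ when it leaves a subinterval. Hence

$$\rho=\Psi'(x_m)-U'(x_m-)/C \tag{12}$$

is finite, and $\rho\ge\Psi'(x_m)>0$.

We measure the relative error of the far-field approximation by

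$$\mathcal E(x,z)=\frac{\psi(x,-z)}{C\,\Psi(x)}-1.$$

On $[0,x_m]$, its supremum over all real $z$ is $\bar{\mathcal E}(x)=U(x)/(C\Psi(x))-1\ge0$, and

$$\bar{\mathcal E}(x)\sim\rho\,(x_m-x)\quad\text{as }x\uparrow x_m. \tag{13}$$

## 3. A lower bound in the far field

### 3.1. Successful paths as barriers

A *track* is a continuous path $(x(t),y(t))$ of finite duration with $\dot y=v(x)$. Tracks cross the $x$ axis upwards to the right of the origin, and downwards to its left. The argument that follows is a relative of the level-curve arguments used to count zeros of solutions of parabolic equations [1].

Let $\Gamma$ consist of a half-line $\{x_m\}\times(-\infty,y^*]$, followed by a track from $(x_m,y^*)$ to the origin. Let $\gamma$ be a track that starts at $(x_0,y_0)$, with $x_0<x_m$ and $y_0\le\min(0,y^*)$, and ends higher than every point of $\Gamma$. *We claim that $\gamma$ meets $\Gamma$.*

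Suppose that it does not. Follow $\Gamma$ from $y=-\infty$ until it first meets a coordinate axis, at $(p,y_1)$. This part of $\Gamma$ is a continuous graph $x=\xi(y)$, $y\le y_1$, with $y_0\le y_1$ and $\xi(y_0)=x_m$. Along $\gamma$, let $t_1=\inf\{t:y(t)>y_1\}$ and $q=x(t_1)$, so that $q\ge0$. The function $x(t)-\xi(y(t))$ starts negative and never vanishes on $[0,t_1]$. Hence $q<p$, which forces $p>0$ and $y_1=0$. Since $\gamma$ avoids the origin, the two paths cross the $x$ axis at points with

$$0<q/p<1. \tag{14}$$

This situation reproduces itself. Given any crossings that satisfy (14), let $(p',0)$ be the next return of $\Gamma$ to the axis, so that $pp'\le0$. The intervening arc of $\Gamma$ lies in the half-plane that $\gamma$ is entering. Within that half-plane, it separates the open segment between $p$ and $p'$ from the rest of the axis and from infinity.

The end of $\gamma$ either lies outside the half-plane or is joined to infinity by a vertical ray that misses $\Gamma$. So $\gamma$ must return to the axis, at a point $(q',0)$ of the open segment. As $qq'<0$, the pair $(q',p')$ again satisfies (14).

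Thus $\gamma$ crosses the axis infinitely often, on alternate sides of the origin. A continuous path of finite duration that avoids the origin cannot do this, and the claim is proved.

### 3.2. The gain from stopping at the barrier

Fix $x<x_m$, $y\le0$ and $0<\ell<\psi(x_m,y)$. We first find a barrier on which $\psi\ge\ell$.

Choose a control from $(x_m,y)$ with $\mathbb E[e^{-A_H}]>\ell$, and let $V_t$ be the right-continuous martingale $\mathbb E[e^{-A_H}\mid\mathcal F_t]$. By optional stopping, with positive probability $V_t>\ell$ for all $t$. On this event $H<\infty$, and (5) gives $\psi(Z_t)>\ell$ at all rational $t<H$. By upper semicontinuity, we have a track from $(x_m,y)$ to the origin on which $\psi\ge\ell$.

Let $(x_m,y^*)$ be the highest point of this track on the line $x=x_m$, so that $y^*\ge y$. Form $\Gamma$ from the half-line below this point and the remainder of the track. By (9), $\psi\ge\ell$ on all of $\Gamma$. In particular, $\Gamma$ lies at or below the height $R=\log(1/\ell)$.

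Now diffuse freely from $(x,y)$ until the time $\tau$ of hitting $\Gamma$. By §3.1, the particle cannot exceed the height $R$ before $\tau$. Nor can it reach the line $x=x_m$ before $\tau$, since its path could then be prolonged vertically upwards without meeting $\Gamma$. Hence $\tau$ is finite almost surely, $\tau\le H$, and the particle keeps $X\le x_m$ and $Y\le R$ up to time $\tau$.

In that region, (8) shows that

$$h(x,y)=\Psi(x)+\ell^\mu e^{\mu y}F(x)$$

lies in $[0,1]$. So $e^{-A_t}h(Z_t)$, stopped at $\tau$, is a bounded martingale, and (4) gives

$$\psi(x,y)\ \ge\ \ell\,\mathbb E\big[e^{-A_\tau}\big]\ \ge\ \ell\,\mathbb E\big[e^{-A_\tau}h(Z_\tau)\big]=\ell\,h(x,y).$$

Letting $\ell\uparrow\psi(x_m,y)$ and multiplying by $e^y$, we obtain (2).

If $\phi(x,y)=a\Psi(x)$ for all $x<x_m$, then upper semicontinuity gives $a\le\phi(x_m,y)$, which contradicts (2). We have proved the following theorem.

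**Theorem 1.** *Under the assumptions of §2, for all $x\le x_m$ and $y\le0$,*

$$\phi(x,y)\ge\phi(x_m,y)\Psi(x)+\phi(x_m,y)^{1+\mu}F(x).$$

*There is therefore no $y\le0$ for which $\phi(\cdot,y)$ is a multiple of $\Psi$ on $x<x_m$. In particular, the exact snap does not occur.*

## 4. Convergence to the far-field asymptotics

Our upper bounds use the coordinate $s(x)=\int_x^{x_m}\Psi^{-2}$. It is comparable with $x_m-x$ on $[0,x_m]$, and $s\sim x_m-x$ as $x\uparrow x_m$. For $h=\Psi(x)\,(1+u(s(x),z))$, direct differentiation gives

$$v\,h_y=-v\Psi u_z,\qquad Dh_{xx}=(1-v)h+D\Psi^{-3}u_{ss}.$$

Since $\Psi\le1$, the function $C\Psi(1+u)$ is a supersolution in any part of $x<x_m$ where $u\ge0$, $u_z\le0$, $u_{ss}\le0$, and

$$-u_z\le\min\{1-v,\ -Du_{ss}\}\quad\text{at points with }x>0. \tag{15}$$

Fix $0<\xi<x_m$; if the corner condition holds, we also allow $\xi=x_m$. In either case $1-v(x)\ge c(\xi-x)$ on $[0,\xi]$. In the region $x<\xi$, $z>0$, take

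$$u=\bar{\mathcal E}(\xi)+Me^{-\theta z}\big(1-e^{s(\xi)-s}\big).$$

Convexity of $U$ gives $\bar{\mathcal E}(x)\le\bar{\mathcal E}(\xi)+K(\xi-x)$ on $[0,\xi]$. So, for large $M$, we have $\mathcal E\le u$ wherever the particle can leave the region. With $M$ fixed, (15) holds for small $\theta>0$. Comparison gives $\mathcal E\le u$ throughout the region.

It follows that the upper limit of $\sup_{x\le x_m}\mathcal E(x,z)$ as $z\to\infty$ is at most $\sup_{[\xi,x_m]}\bar{\mathcal E}$, which tends to zero as $\xi\uparrow x_m$. In the other direction, Theorem 1 gives $\mathcal E\ge m(z)/C-1$. Thus, for every flow of §2,

$$\sup_{x\le x_m}|\mathcal E(x,z)|\to0\quad\text{as }z\to\infty. \tag{16}$$

Under the corner condition, the choice $\xi=x_m$ also gives

$$\mathcal E(x,z)\le Ke^{-\theta z}(x_m-x)\qquad(0\le x\le x_m,\ z\ge0). \tag{17}$$

## 5. Degeneration of the no-diffusion region

### 5.1. Slowing the clock

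To locate $\mathcal N$ we need to control a derivative of $\psi$. We do this by comparing a control with a slowed copy of itself, which is a probabilistic form of the homogeneity argument of Bénilan and Crandall [4].

Let $z_1\ge0$ and $b\ge0$ be such that

$$\psi(x,-z_1)\le L(x):=C\big(1+b(x_m-x)\big)\qquad(0\le x\le x_m). \tag{18}$$

*We claim that $\mathcal N$ misses every open subset $O$ of $\{0<x<x_m,\ z>z_1\}$ on which*

$$(z-z_1)\,\omega(x)>\log\frac{L(x)}{\psi(x,-z)}. \tag{19}$$

Take any control from $(x,-z_1-t)$, with $x<x_m$ and $t>0$. Stop at the time $\tau$ when $X=x_m$ or $Y=-z_1$, and put $f=\psi(Z_\tau)$. Then $f\le L(X_\tau)$. The stopped process $L(X)$ is a positive martingale, so $\mathbb E f\le L(x)$.

For $\alpha>1$, run the same path of $X$ more slowly by the factor $\alpha$, starting from $(x,-z_1-\alpha t)$. This multiplies both $Y+z_1$ and $A$ by $\alpha$. The exit point is either unchanged or moved down the line $x=x_m$, where $\psi$ is no smaller. Thus $\psi(x,-z_1-\alpha t)\ge\mathbb E[e^{-\alpha A_\tau}f]$. Hölder's inequality gives

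$$\mathbb E\big[e^{-A_\tau}f\big]\le\psi(x,-z_1-\alpha t)^{1/\alpha}L(x)^{1-1/\alpha},$$

and on taking the supremum over controls we find

$$\frac{\psi(x,-z_1-\alpha t)}{L(x)}\ge\left(\frac{\psi(x,-z_1-t)}{L(x)}\right)^{\alpha}.$$

Let $\alpha\downarrow1$. By (19), at each point of $O$,

$$\liminf_{\Delta\downarrow0}\frac{\psi(x,-z-\Delta)-\psi(x,-z)}{\Delta}\ \ge\ \frac{\psi\log(\psi/L)}{z-z_1}\ >\ -\omega\,\psi. \tag{20}$$

Suppose now that $\psi$ exceeds its chord somewhere on a segment $[x_1,x_2]\times\{y_0\}\subset O$. Adding a small multiple of $(x-x_1)(x_2-x)$ to the chord gives a strictly concave quadratic $g$ that $\psi$ still exceeds. Take a thin closed rectangle in $O$, of the same width and centred on the segment. By upper semicontinuity, for large $n$ the maximum of $\psi-g(x)-n(y-y_0)^2$ over the rectangle is attained at an interior point $P$.

Add to $g(x)+n(y-y_0)^2$ this maximum and the fourth power of the distance from $P$. The result is a smooth function $h\ge\psi$ on the rectangle, with equality only at $P$, and with $h_{xx}(P)<0$. By (20), $h_y(P)<\omega h(P)$. So (6) holds strictly at $P$, and hence in a small disc about $P$.

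On the boundary of the disc, $\psi\le(1-\eta)h$ for some $\eta\in(0,1)$. Comparison now gives $\psi(P)\le(1-\eta)h(P)$, a contradiction. Thus $\psi$ is convex in $x$ on $O$, as claimed.

### 5.2. Flows with a corner

Assume (3). Since $1-\Psi(x)\ge c(x_m-x)$ on $[0,x_m]$, (17) shows that $\psi(x,-z)<C$ for all $0\le x<x_m$ once $z$ is large. By (10), $m(z)=C$ at these depths. Theorem 1 then gives

$$\psi(x,-z)\ge C\Psi(x)+C^{1+\mu}e^{-\mu z}F(x). \tag{21}$$

For the matching upper bound, use (3) to choose $\epsilon>0$ with $\mu\epsilon F\le C(1-v)\Psi$ on $[0,x_m]$. Use (17) to choose $z_0>0$ with $\psi(x,-z_0)\le C\Psi+\epsilon F$ on the same interval. In $x<x_m$, $z>z_0$, the function

$$h=C\Psi+\epsilon e^{-\mu(z-z_0)}F$$

satisfies both $vh_y+Dh_{xx}=(1-v)h$ and $vh_y\le(1-v)h$. It is therefore a supersolution. It equals $C$ on $x=x_m$, so comparison gives $\psi\le h$.

Next apply §5.1 with $z_1=0$ and with $L$ the chord of $U$ on $[0,x_m]$. At large depths, (21) gives $\log(L/\psi)\le K(x_m-x)$, whereas $z\omega(x)\ge cz(x_m-x)$. So $\mathcal N$ misses $0<x<x_m$ at all large depths. The line $x=x_m$ does belong to $\mathcal N$ there, because $\psi$ equals $C$ on it, is smaller on its left, and is no larger on its right.

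If $v=1$ on $[x_m,\infty)$, we can also describe $x>x_m$. There $\psi(x,-z)=\sup_\sigma\mathbb E[m(z-T)]$, where $T$ is the hitting time of $x_m$. Free diffusion makes $T$ stochastically smallest, and so is optimal. Hence $\psi$ solves the heat equation $\psi_z=D\psi_{xx}$ in $x>x_m$. It is non-decreasing in $z$, and therefore convex in $x$.

### 5.3. Flows without a corner

If (3) fails, there are points $x_n\uparrow x_m$ with $\omega(x_n)=o(x_m-x_n)$. At any fixed depth, (11) gives

$$\psi(x_n,-z)\ge m(z)-o(x_m-x_n). \tag{22}$$

Fix $0<x_0<x_m$, and suppose that $\mathcal N$ misses $(x_0,x_m)\times\{-z\}$. Then $\psi(\cdot,-z)$ is convex on $(x_0,x_m)$, and by upper semicontinuity on $(x_0,x_m]$. By (22), its left derivative at $x_m$ is at most zero. So $\psi(x,-z)\ge m(z)$ throughout the interval.

This is impossible for large $z$. Indeed $m(z)\to C$, while at the midpoint of the interval (16) gives $\psi\to C\Psi<C$. Together with §5.2, this proves the following theorem.

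**Theorem 2.** *Make the assumptions of §2.*

*(a) If the corner condition (3) holds, then at all sufficiently large depths the part of $\mathcal N$ in $0<x\le x_m$ is exactly the line $x=x_m$. If also $v=1$ on $[x_m,\infty)$, this line is the whole of $\mathcal N$ in $x>0$ at those depths. Moreover, for all sufficiently negative $y$ and all $x\le x_m$,*

$$C^{1+\mu}e^{(1+\mu)y}F(x)\ \le\ \phi(x,y)-Ce^y\Psi(x)\ \le\ Ke^{(1+\mu)y}F(x).$$

*(b) If (3) fails, then for each $x_0\in(0,x_m)$ the region $\mathcal N$ meets $x_0<x<x_m$ at every sufficiently large depth.*

## 6. Far-field scaling law

Throughout this section we assume that

$$1-v(x_m-\delta)\sim k\delta^\nu\quad\text{as }\delta\downarrow0,\qquad k>0,\ \nu>1. \tag{23}$$

By (13), stopping a distance $\delta$ short of $x_m$ can gain about $\rho\delta$ in relative terms. By (9), waiting there costs about $kz\delta^\nu$. This suggests the length scale and profile

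$$d(z)=\Big(\frac{\rho}{k\nu z}\Big)^{1/(\nu-1)},\qquad G(r)=\begin{cases}r-r^\nu/\nu,&0\le r\le1,\\ 1-1/\nu,&r\ge1.\end{cases}$$

Writing $\delta=x_m-x$ and $r=\delta/d(z)$, we have

$$kz\delta^\nu=\rho\,d(z)\,r^\nu/\nu. \tag{24}$$

We prove that $\mathcal E=\rho\,d(z)\,[G(r)+o(1)]$ as $z\to\infty$, and then locate $\mathcal N$.

### 6.1. The upper bound

Fix $\epsilon>0$. There exist $r_0\in(0,\epsilon)$, $\eta>0$, and a smooth, concave, non-decreasing function $Q$ on $[r_0,\infty)$, such that

$$Q(r_0)>r_0,\qquad Q\le G+\epsilon,\qquad 0\le Q(r)-rQ'(r)\le(1-\eta)(1-1/\nu)\,r^\nu. \tag{25}$$

To construct $Q$, note that $G$ is $C^1$ and $G-rG'=(1-1/\nu)\min(r,1)^\nu$. Take $a_1G(r/a_2)$ with $1<a_2<a_1<a_2^\nu$ and $a_1$ close to $1$, choose $r_0$ small, and mollify on a still smaller scale.

Put $t=z-z_1+t_1$ and $\hat d=d(t)$. In the region $z>z_1$, $s>r_0\hat d$, let

$$u=\rho\,\hat d\,Q(s/\hat d)+M\hat d^{\,\nu}(1-e^{-s}).$$

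We choose $M$, $t_1$ and $z_1$ large, in that order.

The sign conditions of §4 follow from (25). Since $\rho\,d'(t)=-k\nu\hat d^{\,\nu}/(\nu-1)$, at points with $x>0$ we have

$$-u_z\le\min\{(1-\eta)ks^\nu,\ K\hat d^{\,\nu}\}+\frac{KM\hat d^{\,\nu}}{t},\qquad -Du_{ss}\ge DMe^{-s(0)}\hat d^{\,\nu},$$

where $K$ does not depend on $M$. Hence $-u_z\le-Du_{ss}$ if $M$ and then $t_1$ are large.

By (23), there is $s_1>0$ such that $1-v\ge(1-\eta/2)ks^\nu$ for $s\le s_1$. Since $s>r_0\hat d$, we get $-u_z\le1-v$ in this range when $t_1$ is large. For $s\ge s_1$ the same inequality holds because $1-v\ge c$ and $u_z=O(\hat d^{\,\nu})$. This verifies (15).

On the curve $s=r_0\hat d$, we have $u\ge\rho\hat d\,Q(r_0)\ge\bar{\mathcal E}$ for large $t_1$, by (13). On $z=z_1$, we have $u\ge\rho r_0d(t_1)\ge\mathcal E$ for large $z_1$, by (16). Comparison gives $\mathcal E\le u$ in the region.

For $s\le r_0\hat d$, (13) gives $\mathcal E\le2\rho\epsilon\hat d$. Finally, $\hat d\sim d(z)$ and $G(s/\hat d)=G(r)+o(1)$ uniformly. As $\epsilon$ was arbitrary,

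$$\mathcal E(x,z)\le\rho\,d(z)\,[G(r)+o(1)]\quad\text{uniformly in }x\le x_m. \tag{26}$$

### 6.2. The lower bound

Write $d=d(z)$ and fix $\epsilon\in(0,1)$. First let $\epsilon\le r\le2$. Choose a real $z'$ with

$$\mathcal E(x,z')\ge\bar{\mathcal E}(x)-d^2=\rho d\,[r+o(1)].$$

The quantity $d\,G(\delta/d)$ is non-decreasing in $d$. So (26) bounds $\mathcal E(x,\cdot)$ by $\rho d\,[G(r)+o(1)]$ at all depths beyond $z$. Since $G(r)\le r-\epsilon^\nu/\nu$, we must have $z'<z$ when $z$ is large.

Also $z'\ge-K$, because $e^{z'}\ge\psi(x,-z')\ge C/2$. Waiting from depth $z$ to depth $z'$, and using (9) and (24), we obtain

$$\mathcal E(x,z)\ge\rho d\,[r-r^\nu/\nu+o(1)]\quad\text{uniformly for }\epsilon\le r\le2. \tag{27}$$

Next consider $r\le\epsilon$. From $(x_m,-z-1)$, diffuse freely until the time $T$ at which $X=x_m-\epsilon d$. Then $A_T\le T$ and $\mathbb E[e^{-T};T\le1]\ge1-K\epsilon d$. If $T\le1$, the particle stops at a depth in $[z,z+1]$, where (9) and (27) give $\psi\ge C(1-K\epsilon d)$ for large $z$. These constants do not depend on $\epsilon$, so $m(z)=C-o(d)$. Theorem 1 now gives $\mathcal E\ge-o(d)$. This suffices for $r\le\epsilon$, where $G(r)\le\epsilon$.

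Finally let $r\ge1$, with $x$ in a bounded set. Diffuse freely until the time $T$ at which $X=\xi:=x_m-d$. Let $\tilde{\mathbb P}$ be the law with density $e^{-A_T}\Psi(\xi)/\Psi(x)$. Under it, $X$ has drift $2D\Psi'/\Psi\ge c$, so

$$\tilde{\mathbb P}[T>\sqrt z]\le Ke^{-c\sqrt z}=o(d).$$

By (4),

$$1+\mathcal E(x,z)\ge\tilde{\mathbb E}\big[1+\mathcal E(\xi,-Y_T);\ T\le\sqrt z\big].$$

On this event the depth is $z+O(\sqrt z)$, so (27) applies at the stopping point, with scaled distance $1+o(1)$. Hence $\mathcal E(x,z)\ge\rho d\,[1-1/\nu+o(1)]$.

These three ranges, together with (26), show that

$$\mathcal E(x,z)=\rho\,d(z)\,[G(r)+o(1)] \tag{28}$$

uniformly for $x$ in bounded subsets of $(-\infty,x_m]$.

### 6.3. The width of the no-diffusion region

By (28), uniformly for $0\le r\le1$,

$$\frac{\psi(x_m-rd,-z)-C}{Cd}\to\rho\,G(r)-\Psi'(x_m)\,r.$$

The limit is strictly concave. So each fixed interval of $r$ in $(0,1)$ contains a point of $\mathcal N$ at every large depth.

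To show that $\mathcal N$ extends no further, fix $\epsilon>0$ and let $\eta>0$ be small. Take $b=\rho-\Psi'(x_m)+\eta\rho$ in (18). By (12), $U\le L$ near $x_m$. On the rest of $[0,x_m]$, (16) gives $\psi(x,-z_1)\le C\le L$ for large $z_1$. So (18) holds.

We check (19) for $r>1+\epsilon$ and $x>0$. Choose $\delta_1>0$ small. For $\delta\le\delta_1$ and large $z$, (23), (24) and (28) give

$$(z-z_1)\,\omega\ge(1-\eta)\rho d\,\frac{r^\nu}{\nu},\qquad \log\frac L\psi\le\rho d\,\Big[(1+2\eta)r-1+\frac1\nu+\eta\Big].$$

Now $r^\nu/\nu-r+1-1/\nu\ge c\,r^\nu$ for $r\ge1+\epsilon$, where $c$ depends only on $\epsilon$ and $\nu$. So (19) holds in this range if $\eta$ was chosen small enough.

For $\delta\ge\delta_1$, (19) holds at large depths because $\omega\ge c$ and $\log(L/\psi)$ is bounded. By §5.1, $\mathcal N$ misses $\{r>1+\epsilon,\ x>0\}$ at large depths. We have therefore proved the following scaling law.

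**Theorem 3.** *Make the assumptions of §2, and assume (23). Let $\rho>0$ be given by (12), and put $d(z)=(\rho/k\nu z)^{1/(\nu-1)}$. As $z\to\infty$, the set*

$$\{(x_m-x)/d(z):\ 0<x\le x_m,\ (x,-z)\in\mathcal N\}$$

*converges to $[0,1]$ in the Hausdorff metric, and (28) holds. In particular, for each fixed $x<x_m$,*

$$\phi(x,-z)=Ce^{-z}\Psi(x)\Big[1+\big(1-1/\nu+o(1)\big)\rho\,d(z)\Big].$$

## 7. Discussion

Condition (3) implies (1), so the conjectured test is necessary for degeneration. To see that it is not sufficient, consider the antisymmetric flows with $v(x)=1-(1-x)^\nu$ on $[0,1]$ and $v=1$ beyond. They satisfy all the assumptions of §2, and Theorems 2 and 3 give the following picture at large depth.

| Exponent | Integral (1) | $\mathcal N$ in $0<x\le1$ | Order of relative error at fixed $x<1$ |
|---|---|---|---|
| $0<\nu\le1$ | finite | a line | $e^{-\mu z}$ |
| $1<\nu<2$ | finite | width $\sim d(z)$ | $z^{-1/(\nu-1)}$ |
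| $\nu\ge2$ | infinite | width $\sim d(z)$ | $z^{-1/(\nu-1)}$ |

Every flow in the middle row is a counterexample to the conjecture. For $\nu=3/2$ the integral equals $4$, yet the width is asymptotic to $4\rho^2/(9z^2)$ and the relative error to $4\rho^3/(27z^2)$.

These results also suggest why the computations of [7] appeared to confirm both statements. The profiles reported there have $\nu=1$ and $\nu=2$, where (1) and (3) give the same answer. For the profile with $\nu=1$, equation (7) is an Airy equation on $[-1,1]$. If we neglect the very small $\mathrm{Bi}$ component of its solution, we get

$$\mu^3\approx D\,(2.338)^3(1+\mu)^2,$$

where $-2.338$ is the first zero of $\mathrm{Ai}$. For the value $D=2$ used in [7], this gives $\mu\approx27.5$. The relative error thus decays at a rate of about twelve orders of magnitude per unit of depth, which a computation could hardly distinguish from an exact snap. What survives of the exact snap is an identity on a single line: under (3), $\phi(x_m,y)=Ce^y$ for all sufficiently negative $y$.

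The constants $C$ and $\rho$ depend on the solution at moderate depths, and we have no closed form for them. We have not determined $\mathcal N$ in the quadrants $xy\ge0$, or to the right of $x_m$ when $v$ is not constant there. Nor have we treated the variant with reflecting walls that is also computed in [7].
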